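# Simple Models and Equilibrium Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many forecasting models coexist in equilibrium when identical agents use the pseudo-true $d$-state models of Molavi (2022) and their forecasts feed back into the state. It considers linear economies with nonsingular shocks and $k$ forward-looking decisions. For every $d$, an open set of such economies has no equilibrium in which everyone uses the same model. Now allow disagreement, and let agents use Markovian one-state models with nonnegative persistence. An equilibrium then exists under a solvability condition and a frequency-by-frequency stability condition. Under the former, agents' state variables generically span at most $k+1$ dimensions, however many variables they observe. The bound is attained on an open set of economies, in which all linear combinations of the observables have the same first-order autocorrelation. No such bound holds for Markovian models with $d\ge2$: a single decision can force arbitrarily many models to coexist.

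## 1 Introduction

A forecaster who can follow only a few things must choose which ones. In Molavi (2022), an agent with a Markovian one-state model follows the most persistent linear combination of the observables. For a generic true process this combination is unique, so all such agents agree and their decisions comove perfectly. That paper suggests that the conclusion extends to general equilibrium, and it defines an equilibrium as a process together with a single model that fits it best.

But persistence is itself an equilibrium outcome. Firms that notice excess capacity in an industry invest less there, so the excess dissipates faster. Tracking a variable can thus remove the reason for tracking it. Generic primitives need not produce a generic true process.

This paper asks how many simple models an economy sustains once this feedback is taken into account. The first result is that one model may not be enough. For every $d$, and with no restriction on the class of $d$-state models, common-model equilibria fail to exist on an open set of linear economies (Theorem 1).

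I then let agents disagree. When they use Markovian one-state models with nonnegative persistence, their beliefs aggregate into one positive semidefinite matrix. Its rank is the number of models the economy needs. An equilibrium exists under two conditions on the feedback, one ensuring that decisions can be solved for and one ruling out self-confirming undamped cycles (Theorem 2).

The main result is an exclusion principle for these agents. Under the solvability condition, almost every economy with $k$ forward-looking decisions has only equilibria of rank at most $k+1$ (Theorem 3). The number of observables plays no role. For every $k$, an open set of economies has a unique equilibrium, and it has rank exactly $k+1$ (Theorem 4). The principle is special to one state: with Markovian models of any dimension $d\ge2$, one decision can require any number of models (Theorem 5).

Disagreement changes the predictions of the framework. Aggregate decisions can be independent instead of perfectly correlated. With one decision and two coexisting one-state models, small changes in payoffs can leave the aggregate dynamics exactly unchanged.

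**Related Literature.** The closest work is Branch and Evans (2006), to whom the mechanism is due. They show that negative feedback in a cobweb market can keep several misspecified predictors in use. Their agents choose from a finite list of regressions on exogenous variables. Here agents choose among all linear combinations of an endogenous state. Any combination of two best indices is then another best index, which is the source of the bound $k+1$. I know of no earlier version of this bound or of its failure for $d\geq 2$.

Mixing is also needed for existence in Esponda and Pouzo (2016). Molavi (2019) proves existence of constrained rational-expectations equilibria in a general recursive framework, and Hommes and Zhu (2014) study equilibria with a prescribed AR(1) rule. The difficulty addressed by Theorem 2 is that the tracked index is endogenous and its variance might explode. My condition is related to expectational stability (Evans and Honkapohja, 2001) and to the positive-real condition of Ljung (1977).

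The term "exclusion principle" comes from ecology (Levin, 1970). The proof combines a Minty (1962) parametrization of the equilibrium graph, in the spirit of Kohlberg and Mertens (1986), with a rank-reduction step familiar from semidefinite programming (Pataki, 1998).

**Outline.** Section 2 presents the framework. Section 3 characterizes equilibria. Section 4 discusses behavioral implications, and Section 5 solves an application. Section 6 concludes. Proofs are in the appendix.

## 2 Framework

### 2.1 Environment

A unit mass of agents, indexed by $j$, observes a state $y_t\in\mathbb R^n$. The state and the aggregate forward-looking decisions $x_t\in\mathbb R^k$ satisfy
$$
y_{t+1}=Fy_t+Gx_t+\epsilon_{t+1},\qquad x_t=\int E_{jt}\sum_{s=1}^\infty\big(H_sy_{t+s}+D_sx_{t+s}\big)\,dj. \tag{1}
$$
Every agent contributes to every decision. The shocks are i.i.d. Gaussian, independent of the past, and have a nonsingular covariance matrix. A change of coordinates makes this matrix the identity.

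An *economy* is a tuple $(F,G,\{H_s\},\{D_s\})$ with absolutely summable $H_s$ and $D_s$. Economies carry the $\ell^1$ topology. Write $H(a)\equiv\sum_s a^sH_s$ and $D(a)\equiv\sum_s a^sD_s$. In a *one-step economy*, $x_t=H_1\int E_{jt}y_{t+1}\,dj$, and the primitives are just $(F,G,H_1)$.

**Assumption 1.** For every $a\in[0,1]$, $D(a)$ has no real eigenvalue in $[1,\infty)$.

This solvability condition is open, and it holds trivially in one-step economies.

### 2.2 Simple Models

A *$d$-state model* $\theta=(A,B,Q,R)$ posits $z_t=Az_{t-1}+w_t$ and $y_t=B'z_t+v_t$, with $z_t\in\mathbb R^d$ and $A$ convergent. The noises are independent, i.i.d., and Gaussian, with covariances $Q\succ0$ and $R\succeq0$. A model is *pseudo-true* if it minimizes the Kullback–Leibler divergence rate from the true process. Up to a constant, twice this rate is
$$
\mathcal K(\theta)=\log\det\Sigma^\theta+\operatorname{tr}\big[(\Sigma^\theta)^{-1}\Omega^\theta\big],
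$$
where $\Sigma^\theta$ and $\Omega^\theta$ are the subjective and true covariances of the one-step forecast error.

A *Markovian* $d$-state model is one in which, after an invertible change of coordinates, $d$ coordinates of $y_t$ follow a stationary Gaussian VAR(1) and the others are independent white noise. This is the representation used in the proof of Theorem 5 of Molavi (2022).

Let $\Gamma_l\equiv\mathbb E[y_ty_{t-l}']$, pick $S$ with $SS'=\Gamma_0$, and define
$$
\Gamma\equiv S^{-1}\Gamma_1S'^{-1},\qquad C\equiv\tfrac12(\Gamma+\Gamma').
$$
Changing $S$ conjugates $\Gamma$ and $C$ by an orthogonal matrix. With the symmetric root, $C$ is Molavi's lag-one autocorrelation matrix. Unless stated otherwise, I take $S$ upper triangular with positive diagonal. The norm $\|\cdot\|$ is the spectral norm.

**Lemma 1.** *Suppose $\Gamma_0\succ0$ and $\|\Gamma\|<1$, and let $P$ be an orthogonal projection of rank $d$. The best Markovian model that tracks $PS^{-1}y_t$ has*
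$$
\mathcal K=\log\det\Gamma_0+n+\ell(P),\qquad \ell(P)\equiv\log\det(I-P\Gamma P\Gamma'P),
$$
*and its forecasts are $E_ty_{t+s}=S(P\Gamma P)^sS^{-1}y_t$.*

### 2.3 Equilibrium

Except in Theorems 1 and 5, agents use **Markovian one-state models with nonnegative persistence**. The Markov restriction is one of those Molavi maintains for his behavioral results. The sign restriction is mine. It is slack whenever the largest eigenvalue $\lambda$ of $C$ is also the largest in magnitude.

Agent $j$ then forecasts
$$
E_{jt}y_{t+s}=a^sSu_ju_j'S^{-1}y_t,\qquad a\equiv\max\{\lambda,0\},
$$
where $u_j$ is a unit eigenvector of $C$ for $\lambda$. (If $a=0$, all forecasts vanish and this choice of $u_j$ is a convention.) The population is summarized by the *attention matrix* $W\equiv\int u_ju_j'\,dj$. It lies in the set $\Delta$ of positive semidefinite matrices with unit trace.

I consider stationary equilibria with $x_t=Xy_t$. By Molavi's linear-invariance property, adding $x_t$ to the observable then changes nothing, and $E_{jt}x_{t+s}=XE_{jt}y_{t+s}$.

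Let $T\equiv F+GX$. Since $\Gamma_0=T\Gamma_0T'+I$,
$$
\Gamma=S^{-1}TS,\qquad S(I-\Gamma\Gamma')S'=I. \tag{2}
$$
Conversely, any $\Gamma$ with $\|\Gamma\|<1$ determines $S$ and a convergent $T$ smoothly through (2). This is the parametrization of Ansley and Kohn (1986).

**Definition 1.** An *equilibrium* is a pair $(X,W)$ such that $T$ is convergent and, with $\Xi\equiv XS$,
$$
S\Gamma=FS+G\Xi, \tag{3}
$$
$$
\Xi=VW,\qquad V\equiv H(a)S+D(a)\Xi, \tag{4}
$$
$$
W\in\Delta,\qquad CW=\lambda W. \tag{5}
$$
Its *rank* is the rank of $W$.

Equation (3) is the law of motion, (4) aggregates decisions, and (5) says that every agent uses a best model. The rank is the dimension of the span of the indices $u_j'S^{-1}y_t$ that agents track. It is also the smallest number of distinct models that can generate $W$.

Under Assumption 1, (4) determines $\Xi$ uniquely from $(\Gamma,W)$, as one sees in an eigenbasis of $W$. I therefore also refer to $(\Gamma,W)$ as the equilibrium.

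## 3 Characterization of Equilibria

### 3.1 The Failure of Consensus

I begin with Molavi's own equilibrium notion. A *common-model equilibrium* of a one-step economy is a process for $y_t$ and one $d$-state model $\theta$, not necessarily Markovian, with two properties. The process is stationary, square integrable, and purely non-deterministic, and it satisfies (1) when everyone uses $\theta$. And $\theta$ is pseudo-true for this process among all $d$-state models.

**Theorem 1.** *Let $d\ge1$ and $k=n\ge2d$. Let $\phi,\gamma>0$ satisfy $\phi+(1+\sqrt n)\gamma<1$. No one-step economy sufficiently close to $(F,G,H_1)=(\phi I,I,-\gamma I)$ has a common-model equilibrium.*

The feedback $\gamma$ can be arbitrarily weak. Whatever a common model forecasts becomes harder to forecast, while the variables it ignores remain as predictable as before.

### 3.2 Existence

For $a\in[0,1]$, let $z(a)\equiv a+i\sqrt{1-a^2}$ and
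$$
L(a)\equiv D(a)+H(a)\big(z(a)I-F\big)^{-1}G.
$$
A sinusoid of frequency $\arccos a$ has autocorrelation $a$. Matrix $L(a)$ maps decisions that oscillate at this frequency into the decisions they induce when agents perceive persistence $a$.

**Assumption 2.** $F$ is convergent. For each $a\in[0,1]$, some real symmetric $M\succ0$ satisfies $\operatorname{Re}\,\xi^*M(I-L(a))\xi>0$ for all nonzero $\xi\in\mathbb C^k$.

**Theorem 2.** *Under Assumptions 1 and 2, the set of equilibria is nonempty and compact.*

Only one frequency has to be checked for each perceived persistence. The reason is that persistence bias leaves only one way for variance to explode: a sequence of increasingly volatile equilibria must approach a pure cycle at frequency $\arccos a$.

**Example 1.**

(a) If $G=0$ and $F$ is convergent, Assumption 2 says that all eigenvalues of $D(a)$ have real part below one.

(b) Let $n=k=G=1$, $F=\phi\in(0,1)$, and $H_1=h\ge0$ in a one-step economy. Assumption 2 holds if and only if $h<1-\phi$. Equilibrium requires $T=\phi+hT$ with $T\in(0,1)$, so this is exactly the condition for existence.

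(c) Let $F=\phi I$ with $\phi\in(0,1)$, $G=I$, $D=0$, and $H(a)=-\gamma(a)\Lambda$. Here $\gamma$ is nonnegative and increasing, and $0\preceq\Lambda\preceq I$. Since $-\operatorname{Re}(z(a)-\phi)^{-1}$ is at most $1/(1+\phi)$ and is negative for $a>\phi$, Assumption 2 holds if $\gamma(\phi)<1+\phi$. Requiring a loop gain below one would instead demand $\gamma(1)\|\Lambda\|<1-\phi$.

### 3.3 The Exclusion Principle

A genericity result should respect the exogeneity of shocks. Suppose the last $m\ge0$ coordinates of $y_t$ are exogenous. That is, the last $m$ rows of $G$ vanish, and $F$ lies in the space $\mathcal F_m$ of matrices whose lower-left $m\times(n-m)$ block is zero.

**Theorem 3 (exclusion principle).** *Fix such a $G$, and fix $\{H_s\}$ and $\{D_s\}$ satisfying Assumption 1. For Lebesgue-almost every $F\in\mathcal F_m$:*

*(a) All equilibria are isolated, and there are finitely many if Assumption 2 holds.*

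*(b) In every equilibrium, the rank equals the multiplicity of $\lambda$ and is at most $k+1$.*

*Moreover, whenever the largest eigenvalue of the exogenous block's own lag-one autocorrelation matrix is simple, every equilibrium has rank at most $n-m+1$.*

A count explains the bound. A tie among $r$ eigenvalues of a symmetric matrix imposes $r(r+1)/2-1$ equations. An attention matrix on the tied eigenspace has exactly that many free parameters. But attention affects the economy only through the $k$ rows of $VW$. Once $r\ge k+2$, some parameters have no effect, and too few remain to sustain the tie.

The last statement explains why the general-equilibrium appendix of Molavi (2022) finds no disagreement. There all states are exogenous, so $m=n$.

The bound cannot be improved. Consider $k$ industries and one exogenous variable that is irrelevant to payoffs:
$$
F=\begin{pmatrix}\phi I_k&0\\0&\alpha\end{pmatrix},\qquad G=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad H(a)=-\gamma aG',\qquad D=0. \tag{6}
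$$

**Theorem 4.** *Let $\alpha,\phi,\gamma\in(0,1)$ satisfy $\alpha<\phi<\alpha(1+\gamma/k)$. Every economy sufficiently close to (6) has a unique equilibrium. It has rank $k+1$, and every nonzero linear combination of the observables has the same first-order autocorrelation. In (6) itself, $T=\alpha I$.*

In (6), agents move toward the industries until these are no more persistent than the irrelevant variable. The remaining agents track that variable, whose persistence thereby sets the persistence of the whole economy. The tie survives every small perturbation of the primitives.

### 3.4 Markovian $d$-State Models

Now let agents in a one-step economy use pseudo-true Markovian $d$-state models. By Lemma 1, an equilibrium is a convergent $T$ and a distribution $\mu$ over minimizers of $\ell$ such that
$$
T=F+GH_1S\Big(\int P\Gamma P\,d\mu(P)\Big)S^{-1}. \tag{7}
$$

**Theorem 5.** *For all $d\ge2$ and $J\ge2$, there is a nonempty open set of one-step economies with $k=1$ and $n=2J+d-2$ in which an equilibrium exists and every equilibrium uses at least $J$ distinct models.*

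Two states suffice to track a cycle. A combination of two cycles of different frequencies is not a cycle, so it fits worse than either. A tie among $J$ cycles therefore imposes only $J-1$ equations, which $J$ population shares can satisfy.

## 4 Behavioral Implications

I return to one-state models, and I assume $a>0$.

### 4.1 Disagreement and Comovement

The consensus forecast is $a^sSWS^{-1}y_t$. The cross-sectional covariance of $s$-period-ahead forecasts, averaged over time, is
$$
a^{2s}S(W-W^2)S'.
$$
Many populations generate the same $W$, but they all display the same average disagreement. It vanishes only at rank one. Agents always agree on the persistence of the state and can disagree only about what the state is.

Each agent's own decisions still comove perfectly, but aggregate decisions need not. In (6) they are mutually independent.

### 4.2 Neutrality

**Proposition 1.** *Let $k=1$, and let $(X,W)$ be an equilibrium of rank two with $X\ne0$. After any sufficiently small change in $\{H_s\}$ and $\{D_s\}$, the same $X$ is part of an equilibrium.*

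In the economies of Theorem 4 with $k=1$, the unique law of motion is thus locally independent of payoffs. A small tax that changes how decisions respond to forecasts is fully offset by a reallocation of agents across models.

## 5 An Industry Application

Let $y_{it}$ be capacity in industry $i$. Firms invest less in an industry when they expect its capacity to be high:
$$
y_{i,t+1}=\phi_iy_{it}-\int E_{jt}\sum_{s\ge1}\gamma_sy_{i,t+s}\,dj+\epsilon_{i,t+1}.
$$
Here $n\geq 2$ and $1>\phi_1\ge\dots\ge\phi_n>0$, and the shocks are independent across industries. The weights $\gamma_s\ge0$ are summable and not all zero. Let $\gamma(a)\equiv\sum_s\gamma_sa^s$. Assumption 2 is not imposed.

**Proposition 2.** *The equilibrium is unique. Perceived persistence solves $\sum_i(\phi_i-a)_+=\gamma(a)$, and*
$$
T=\operatorname{diag}\big(\min\{\phi_i,a\}\big),\qquad W=\operatorname{diag}\big((\phi_i-a)_+/\gamma(a)\big).
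$$
*It has rank one if and only if $\phi_1-\phi_2\ge\gamma(\phi_2)$.*

Attention levels the top of the persistence distribution. For example, take $\phi=(0.95,0.93,0.90)$ and $\gamma(a)=0.1a$. All three industries end up with persistence $0.897$, and they receive about 59, 37, and 4 percent of the attention.

The equilibrium process consists of independent AR(1) components, so it is exponentially ergodic. By Theorem 4 of Molavi (2022), agents would choose the same models without the Markov and sign restrictions.

When only $\gamma_1$ is positive, rational expectations give $T=F/(1+\gamma_1)$. Simple models then weakly raise the persistence of every industry. Yet investment is independent across industries. The persistence prediction of the framework survives here, while the comovement prediction does not.

## 6 Conclusion

When forecasts move the state, identical agents with identical data may have to use different simple models. For Markovian one-state models with nonnegative persistence, the number of forward-looking decisions generically limits this disagreement. For larger Markovian models it does not.

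I have assumed nonsingular shocks, so the results do not cover Molavi's business-cycle economy, in which some states are predetermined. I also have not shown that learning converges to these equilibria. Both extensions remain open.

## Appendix: Proofs

### Proof of Lemma 1

Let $\tilde y_t=S^{-1}y_t$. A Markovian model says that $N_1'\tilde y_{t+1}-AN_1'\tilde y_t$ and $N_2'\tilde y_{t+1}$ are independent standard white noises, for an invertible $N=(N_1\ N_2)$. Thus
$$
\mathcal K=\log\det\Gamma_0-\log\det N'N+\mathbb E|N_1'\tilde y_{t+1}-AN_1'\tilde y_t|^2+\operatorname{tr}N_2'N_2.
$$
Fischer's inequality gives $\det N'N\le\det N_1'N_1\det N_2'N_2$, with equality exactly when $N_1'N_2=0$.

Write $P=UU'$ with $U'U=I$, and $N_1=U\Lambda$. Least squares regresses $U'\tilde y_{t+1}$ on $U'\tilde y_t$ with coefficient $\Gamma_U=U'\Gamma U$ and residual covariance $I-\Gamma_U\Gamma_U'$. Minimizing over $\Lambda$ contributes $\log\det(I-\Gamma_U\Gamma_U')+d$, and minimizing over $N_2$ contributes $n-d$. The forecasts follow.

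When $d=1$, $\Gamma_U=u'Cu$. The sign restriction truncates this coefficient at zero, which gives the forecasts of Section 2.3. ∎

### Proof of Theorem 1

I first extend Theorem 3 of Molavi (2022) to all $d$.

**Lemma A.1.** *If $\Gamma_0\succ0$, the subjective variance of $y_t$ under any pseudo-true $d$-state model is $\Gamma_0$.*

*Proof.* The subjective spectral density is $f=B'\psi B+R$, where $\psi\succ0$ is the spectral density of $z_t$. The subjective variance is nonsingular, so $B'B+R\succ0$ and hence $f\succ0$ at every frequency.

For a small real symmetric $\Lambda$, put $\tilde B=B(I+\Lambda R)^{-1}$. Direct multiplication gives
$$
(f^{-1}+\Lambda)^{-1}=\tilde B'\big(\psi^{-1}+\tilde B\Lambda B'\big)^{-1}\tilde B+R(I+\Lambda R)^{-1}.
$$
The last term is positive semidefinite. The matrix $\psi^{-1}+\tilde B\Lambda B'$ is a positive definite trigonometric polynomial of degree one. By the matrix Fejér–Riesz theorem, it is the inverse spectral density of a stationary VAR(1). So $(f^{-1}+\Lambda)^{-1}$ is the spectral density of a $d$-state model.

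Whittle's formula is $\mathcal K=\frac1{2\pi}\int[\log\det f+\operatorname{tr}(f^{-1}g)]\,d\omega$, where $g$ is the true spectral density. Its derivative along this perturbation is $\operatorname{tr}[\Lambda(\Gamma_0-\operatorname{Var}^\theta y_t)]$, which must vanish for every $\Lambda$. ∎

Suppose that economies converging to $(\phi I,I,-\gamma I)$ have common-model equilibria. Write $\hat y_t=E_t^\theta y_{t+1}$. Its covariance has rank at most $d$.

*Bounded moments.* Scaling $(Q,R)$ scales $\Sigma^\theta$ without changing forecasts. Optimality therefore gives $\operatorname{tr}[(\Sigma^\theta)^{-1}\Omega^\theta]=n$. By Lemma A.1, $\Omega^\theta\preceq n\Sigma^\theta\preceq n\Gamma_0$. In the $L^2$ norm, it follows that $\|\hat y_t\|_2\le(1+\sqrt n)\|y_t\|_2$, and so
$$
\|y_t\|_2\le\big(\|F\|+(1+\sqrt n)\|GH_1\|\big)\|y_t\|_2+\sqrt n.
$$
The coefficient converges to a number below one. Along a subsequence, the joint covariance of $(y_t,\hat y_t)$ thus converges. The limiting moments satisfy $y_{t+1}=\phi y_t-\gamma\hat y_t+\epsilon_{t+1}$ and $\Gamma_0\succeq I$. Let $\Omega$ be the limit of $\Omega^\theta$.

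*An upper bound on $\det\Omega$.* We have $\mathcal K(\theta)\ge\log\det\Omega^\theta+n$. Optimality and Lemma 1 give $\det\Omega^\theta\le e^{\ell(P)}\det\Gamma_0$ for every $P$, and this inequality passes to the limit.

Since $n\ge2d$, there is an $n\times d$ matrix $N$ of rank $d$ with $N'\hat y_t=0$ in the limit. Then $N'y_{t+1}=\phi N'y_t+N'\epsilon_{t+1}$. Tracking these variables gives
$$
\det\Omega\le(1-\phi^2)^d\det\Gamma_0.
$$

*A lower bound.* Let $p_t$ be the linear projection of $y_t$ on $\hat y_t$. Expanding $\Omega=\operatorname{Var}(y_{t+1}-\hat y_t)$ and completing the square,
$$
\Omega=\Gamma_0-\frac{\phi^2}{1+2\gamma}\operatorname{Var}p_t+(1+2\gamma)\operatorname{Var}\Big(\hat y_t-\frac{\phi}{1+2\gamma}p_t\Big).
$$
Since $\operatorname{Var}p_t\preceq\Gamma_0$ has rank at most $d$,
$$
\det\Omega\ge\Big(1-\frac{\phi^2}{1+2\gamma}\Big)^d\det\Gamma_0.
$$
The two bounds contradict each other. ∎

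### Proof of Theorem 2

**Lemma A.2.** *Let a sequence of economies converge to one that satisfies Assumptions 1 and 2. Any corresponding sequence of equilibria has a subsequence that converges to an equilibrium of the limit economy.*

*Proof.* By Assumption 1 and compactness, $\|\Xi\|$ is bounded by a constant times $\|S\|$. If $S$ is bounded, (2) keeps $\|\Gamma\|$ away from one, and the conclusion follows by continuity.

Otherwise, divide $S$, $\Xi$, and $V$ by $\|S\|$ and pass to a convergent subsequence, keeping the same names for the limits. Then $\|S\|=1$, $\|\Gamma\|\le1$, and (3)–(5) hold. Equation (2) becomes $S(I-\Gamma\Gamma')S'=0$. Since $I-\Gamma\Gamma'\succeq0$,
$$
S\Gamma\Gamma'=S. \tag{8}
$$

*Step 1: the limit is a pure cycle.* Put $Y=aI-C\succeq0$. Then $\Xi Y=0$. This follows from (4) and (5) if $a>0$, and from $V=0$ if $a=0$. Next use the identity
$$
Y-\Gamma Y\Gamma'=a(I-\Gamma\Gamma')-\tfrac12\big[\Gamma(I-\Gamma\Gamma')+(I-\Gamma\Gamma')\Gamma'\big].
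$$
Multiplying by $S$ on the left and $S'$ on the right annihilates the right side, by (8). Using (3) and $\Xi Y=0$,
$$
SYS'=S\Gamma Y\Gamma'S'=F(SYS')F'.
$$
Since $F$ is convergent, $SYS'=0$, and hence $SY=0$. Equation (3) now gives $S\Gamma Y=0$. Together with (8), this reads
$$
S(\Gamma-zI)(\Gamma-\bar zI)=0,\qquad z=z(a). \tag{9}
$$

*Step 2: the cycle is not self-confirming.* For each distinct $\zeta\in\{z,\bar z\}$, let $P_\zeta$ be the orthogonal projection onto $\ker(\Gamma-\zeta I)\subseteq\mathbb C^n$. Because $\Gamma$ is a contraction and $|\zeta|=1$, these projections are mutually orthogonal and commute with $\Gamma$. Let $P_0=I-\sum_\zeta P_\zeta$.

On the range of $P_0$, neither $z$ nor $\bar z$ is an eigenvalue of $\Gamma$. So (9) gives $SP_0=0$, and (3) gives
$$
G\Xi P_0=0,\qquad SP_\zeta=(\zeta I-F)^{-1}G\Xi P_\zeta.
$$
Consequently, for each of these projections $P$, $VP$ equals either $L(a)\Xi P$ or $\overline{L(a)}\Xi P$.

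Take $M$ from Assumption 2. Being real, it also works for $\overline{L(a)}$. If $\Xi\neq0$, then
$$
\operatorname{tr}[\Xi'M(\Xi-V)]=\sum_P\operatorname{Re}\operatorname{tr}\big[(\Xi P)^*M(\Xi P-VP)\big]>0.
$$
But by (4), the left side equals $-\operatorname{tr}[MV(W-W^2)V']\le0$. So $\Xi=0$.

Equations (3) and (8) then give $SS'=FSS'F'$. Hence $S=0$, a contradiction. ∎

Lemma A.2 applied to a constant sequence of economies gives compactness. For existence, let $O$ be the open set of $X$ for which $F+GX$ is convergent. On $O$, define
$$
\Psi(X)=\big\{(H(a)+D(a)X)SWS^{-1}: W\text{ satisfies (5)}\big\}.
$$
This correspondence is upper hemicontinuous, with nonempty compact convex values.

Solutions of $X\in\tau\Psi(X)$ are the equilibria of the economy with $(H,D)$ scaled by $\tau$. For $\tau\in[0,1]$, these economies satisfy both assumptions. By Lemma A.2, all their solutions together form a compact subset of $O$, which contains $0$. Choose a bounded open neighborhood $U$ of this set with $\bar U\subset O$.

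The nonlinear alternative for such correspondences (Granas and Dugundji, 2003) states that either $\Psi$ has a fixed point in $\bar U$, or $X\in\tau\Psi(X)$ for some $X\in\partial U$ and $\tau\in(0,1)$. The second case is excluded by construction. ∎

### Proof of Theorem 3

Since $S$ is upper triangular, $\Gamma\in\mathcal F_m$ in every equilibrium. For symmetric $W$, let $\pi(W)$ be the upper triangular matrix with symmetric part $W$. For $Z\in\mathcal F_m$, define
$$
W(Z)=\text{the Euclidean projection of }\tfrac12(Z+Z')\text{ onto }\Delta,\qquad \Gamma(Z)=Z-\pi(W(Z)).
$$

Condition (5) says that $W$ maximizes $\operatorname{tr}(C\tilde W)$ over $\tilde W\in\Delta$. This is also the condition for $W$ to be the projection of $C+W$ onto $\Delta$. Therefore $Z\mapsto(\Gamma(Z),W(Z))$ is a Lipschitz bijection from $\mathcal F_m$ onto the pairs in $\mathcal F_m\times\Delta$ that satisfy (5). Its inverse is $Z=\Gamma+\pi(W)$.

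On the open set $O=\{Z:\|\Gamma(Z)\|<1\}$, obtain $S$ from (2) and $\Xi$ from (4), and set
$$
\Phi(Z)=(S\Gamma-G\Xi)S^{-1}\in\mathcal F_m.
$$
Since $a<1$ on $O$, $\Phi$ is locally Lipschitz. By (3), the equilibria of the economy $F$ correspond exactly to the points of $\Phi^{-1}(F)$.

*Part (a).* For compact $E\subset O$, the area formula (Evans and Gariepy, 1992) gives
$$
\int_{\mathcal F_m}\#\big(E\cap\Phi^{-1}(F)\big)\,dF=\int_E|\det\nabla\Phi|\,dZ<\infty.
$$
Exhaust $O$ by countably many compact sets. For almost every $F$, the fiber $\Phi^{-1}(F)$ then meets each compact subset of $O$ in a finite set. Equilibria are thus isolated. Under Assumption 2, Theorem 2 makes them finite in number.

*Part (b).* Suppose an equilibrium has rank at least $k+2$. Since $V$ has $k$ rows, the range of $W$ contains orthonormal vectors $u,v$ with $Vu=Vv=0$. For small $\tau$, the matrix
$$
W_\tau=W+\tau(uu'-vv')
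$$
satisfies (5), and $VW_\tau=VW=\Xi$. Every $(X,W_\tau)$ is thus an equilibrium, which part (a) rules out for almost every $F$.

Next suppose the multiplicity of $\lambda$ exceeds the rank $r$. The ordered eigenvalues $\mu_i$ of $\frac12(Z+Z')=C+W$ then satisfy $\sum_{i\le r}(\mu_i-\mu_{r+1})=1$. The left side is positively homogeneous in $Z$, so each ray from the origin contains at most one such $Z$ for each $r$. These $Z$ form a null set, whose image under the locally Lipschitz map $\Phi$ is also null.

*The last statement.* The lower-right $m\times m$ block of $C$ is the autocorrelation matrix of the exogenous block. The range of $W$ meets the last $m$ coordinates in a subspace of dimension at least $r-(n-m)$. Every nonzero vector in that subspace is a top eigenvector of the block. Hence $r-(n-m)\le1$. ∎

### Proof of Theorem 4

*Uniqueness in (6).* In any equilibrium, write
$$
S=\begin{pmatrix}S_1&S_1b\\0&\sigma\end{pmatrix},\qquad \Gamma=\begin{pmatrix}\Gamma_{11}&c\\0&\alpha\end{pmatrix},\qquad W=\begin{pmatrix}W_1&w\\w'&w_0\end{pmatrix}.
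$$
Note that $a=\lambda\ge\alpha$. Equations (3) and (4) give
$$
\Gamma_{11}=\phi I-\gamma a(W_1+bw'),\qquad c+\alpha b=\phi b-\gamma a(w+w_0b).
$$
The upper-right block of (2) gives $b=\alpha(c+\alpha b)$. Combining these,
$$
(\alpha^{-1}-\phi+\gamma aw_0)\,b=-\gamma aw,\qquad c=(\alpha^{-1}-\alpha)b.
$$
So $c$ is a negative multiple of $w$. On the other hand, $W$ maximizes $\operatorname{tr}(C\tilde W)$ over $\Delta$, and its block-diagonal part also lies in $\Delta$. This gives $c'w\ge0$. Therefore $w=b=c=0$ and $\Gamma=\operatorname{diag}(\phi I-\gamma aW_1,\alpha)$.

If $W_1=0$, then (5) gives $\lambda=\alpha<\phi$, which is impossible. So $W_1\neq0$. By (5), every positive eigenvalue of $W_1$ is also its smallest eigenvalue. Thus $W_1=\omega I$, where
$$
\omega=\frac{\phi-a}{\gamma a}\le\frac{\phi-\alpha}{\gamma\alpha}<\frac1k.
$$
Hence $w_0>0$, which forces $a=\alpha$. The only candidate is $\Gamma=\alpha I$ with $W=\operatorname{diag}(\omega I,1-k\omega)\succ0$, and it is an equilibrium.

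*Nearby economies.* Economy (6) satisfies Assumption 2 by the calculation in Example 1(c). By Lemma A.2, all equilibria of nearby economies are close to the one just found. They therefore have $W\succ0$, so (5) is equivalent to $\Gamma=aI+K$ with $K$ skew-symmetric.

What remains is the equation $(S\Gamma-G\Xi)S^{-1}=F$. It is a system of $n^2$ smooth equations in the $n^2$ unknowns $(a,K,W)$, where $\operatorname{tr}W=1$. Since $I-\Gamma\Gamma'=(1-a^2)I-KK'$, the matrix $S$ is a multiple of the identity to first order in $K$. The differential of the left side at (6) is therefore
$$
da\,(I+\gamma GG'W)+dK+\gamma\alpha\,GG'dW.
$$
Suppose it vanishes. The last diagonal entry gives $da=0$. The symmetric part gives $GG'dW+dW\,GG'=0$, so only the last diagonal entry of $dW$ can be nonzero. The trace constraint makes that entry zero, and then $dK=0$.

The implicit function theorem gives a unique nearby solution for each nearby economy. At this solution $W\succ0$ and $C=aI$, as claimed. ∎

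### Proof of Theorem 5

Use the symmetric root $S$, and write $\ell(T,P)$ to show the dependence on $T$. This function is smooth.

Fix $0<\rho<\rho_0<1$ and planar rotations $R_1,\dots,R_J$ through distinct angles in $(0,\pi/2)$. Let
$$
F_0=\operatorname{diag}(\rho R_1,\dots,\rho R_J,\rho_0I_{d-2}).
$$
Let the vector $e$ have a unit vector $e_i$ in each planar block and zeros in the last block. Consider one-step economies within distance $\varepsilon^2$ of $(F_0,e,-\varepsilon e')$. Let $P_i$ project onto plane $i$ and the last block.

*The best models at $F_0$.* At $T=F_0$, $S$ is scalar on each block and $\Gamma=F_0$. The singular values of $P\Gamma P$ are bounded by those of $\Gamma$, and each $P_i$ attains the top $d$ of them. Any minimizer of $\ell$ must therefore achieve equality in
$$
\|P\Gamma P\|_F^2\le\|\Gamma P\|_F^2\le(d-2)\rho_0^2+2\rho^2,
$$
where $\|\cdot\|_F$ is the Frobenius norm. The first equality makes the range of $P$ invariant under $\Gamma$. The second makes it contain the last block. Since the angles are distinct, the minimizers are exactly $P_1,\dots,P_J$. Call the minimum $\ell_0$.

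*Existence and a bound.* For small $\varepsilon$, the right side of (7) defines an upper hemicontinuous, convex-valued correspondence from a small closed ball around $F_0$ into itself. Kakutani's theorem gives an equilibrium.

In any equilibrium, (2) and (7) imply
$$
\|S\|^2\le1+(\|F\|+\|GH_1\|)^2\|S\|^2,\qquad \|S^{-1}\|\le1.
$$
Thus $S$ is uniformly bounded and $T=F_0+O(\varepsilon)$.

*All planes are tracked.* Take any sequence of equilibria with $\varepsilon\to0$. Along a subsequence, $\mu$ converges weakly to a distribution with masses $m_i$ on the $P_i$. Then
$$
T=F_0-\varepsilon\,ee'\sum_im_iP_iF_0P_i+o(\varepsilon).
$$

Changing the sign of one block of coordinates fixes $F_0$ and $P_i$ and preserves $\ell$. So the derivative of $\ell(\cdot,P_i)$ at $F_0$ vanishes on off-diagonal blocks. For block-diagonal $T$, plane $i$ contributes $-\log\det\Gamma_0^{(i)}$ to $\ell(T,P_i)$, where $\Gamma_0^{(i)}$ is its covariance. Differentiating its Lyapunov equation and taking traces gives
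$$
\delta\log\det\Gamma_0^{(i)}=\frac{2\operatorname{tr}(\delta T_{ii}\,\rho R_i')}{1-\rho^2}.
$$
To first order, $\delta T_{ii}=-\varepsilon m_i\rho\,e_ie_i'R_i$, and the last block is unchanged. With $\kappa=2\rho^2/(1-\rho^2)$, it follows that along any sequence $P\to P_i$,
$$
\ell(T,P)=\ell(F_0,P)+\varepsilon\kappa m_i+o(\varepsilon)\ge\ell_0+\varepsilon\kappa m_i+o(\varepsilon).
$$
For every $h$, likewise, $\ell(T,P_h)=\ell_0+\varepsilon\kappa m_h+o(\varepsilon)$.

If $m_i>0$, some minimizers of $\ell(T,\cdot)$ converge to $P_i$. Comparing them with $P_h$ gives $m_i\le m_h$ for all $h$. Hence $m_i=1/J$ for all $i$. So for one sufficiently small $\varepsilon$, every equilibrium of every economy in the neighborhood puts positive mass near each $P_i$. ∎

### Proof of Proposition 1

Let $U$ be an orthonormal basis of the range of $W$, and put $v=VU$. The row vector $v$ is nonzero because $VW=\Xi\neq0$.

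Consider the linear map $w\mapsto(vw,\operatorname{tr}w)$ from symmetric $2\times2$ matrices to $\mathbb R^3$. It is injective, since a singular symmetric $2\times2$ matrix with zero trace vanishes. It is therefore invertible.

Hold $X$ fixed and perturb $(H,D)$, which changes $v$ to a nearby $\tilde v$. The equations $\tilde vw=\Xi U$ and $\operatorname{tr}w=1$ have a solution close to $U'WU\succ0$. Then $(X,UwU')$ satisfies (3)–(5). ∎

### Proof of Proposition 2

Use the symmetric root $S$, and write $\gamma=\gamma(a)$ and $K=\Gamma-C$. Equations (3) and (4) give $S^{-1}FS=\Gamma+\gamma W$. By (2),
$$
(\Gamma+\gamma W)(I-\Gamma\Gamma')=S^{-1}FS^{-1},
$$
which is symmetric. Its inner product with the skew-symmetric matrix $K$ is therefore zero.

The skew-symmetric part of $\Gamma(I-\Gamma\Gamma')$ is $K-\Gamma K\Gamma'$. Next, $WC=\lambda W$ and $\operatorname{tr}KW=\operatorname{tr}K^3W=0$. Expanding $\Gamma\Gamma'=(C+K)(C-K)$ then gives
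$$
\operatorname{tr}[K'W(I-\Gamma\Gamma')]=\operatorname{tr}[KWK'(\lambda I-C)]\ge0.
$$
Consequently,
$$
0\ge\operatorname{tr}[K'(K-\Gamma K\Gamma')]\ge(1-\|\Gamma\|^2)\|K\|_F^2,
$$
and so $K=0$.

Now $S=(I-C^2)^{-1/2}$ commutes with $C$ and $W$, so $T=C$ and $F=C+\gamma W$. If $a=0$, then $C=F\succ0$, a contradiction. Hence $a=\lambda>0$, and
$$
F-aI=\gamma W-(aI-C).
$$
The two matrices on the right are positive semidefinite and have zero product. They are thus the positive and negative parts of $F-aI$. This gives the formulas for $W$ and $T$.

Taking traces gives $\sum_i(\phi_i-a)_+=\gamma(a)$. The left side is nonincreasing and the right side is strictly increasing, so there is a unique root, and it lies in $(0,\phi_1)$. Substitution verifies that the formulas define an equilibrium. Its rank is one exactly when $a\ge\phi_2$, that is, when $\phi_1-\phi_2\ge\gamma(\phi_2)$. ∎

## References

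Ansley, C. F., and R. Kohn (1986). "A note on reparameterizing a vector autoregressive moving average model to enforce stationarity." *Journal of Statistical Computation and Simulation* 24.

Branch, W. A., and G. W. Evans (2006). "Intrinsic heterogeneity in expectation formation." *Journal of Economic Theory* 127.

Esponda, I., and D. Pouzo (2016). "Berk–Nash equilibrium: A framework for modeling agents with misspecified models." *Econometrica* 84.

Evans, G. W., and S. Honkapohja (2001). *Learning and Expectations in Macroeconomics.* Princeton University Press.

Evans, L. C., and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

Granas, A., and J. Dugundji (2003). *Fixed Point Theory.* Springer.

Hommes, C., and M. Zhu (2014). "Behavioral learning equilibria." *Journal of Economic Theory* 150.

Kohlberg, E., and J.-F. Mertens (1986). "On the strategic stability of equilibria." *Econometrica* 54.

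Levin, S. A. (1970). "Community equilibria and stability, and an extension of the competitive exclusion principle." *American Naturalist* 104.

Ljung, L. (1977). "On positive real transfer functions and the convergence of some recursive schemes." *IEEE Transactions on Automatic Control* 22.

Minty, G. J. (1962). "Monotone (nonlinear) operators in Hilbert space." *Duke Mathematical Journal* 29.

Molavi, P. (2019). "Macroeconomics with learning and misspecification: A general theory and applications." Working paper, MIT.

Molavi, P. (2022). "Simple models and biased forecasts." arXiv:2202.06921. Theorem numbers refer to the revised version with the Bayesian business-cycle application.

Pataki, G. (1998). "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues." *Mathematics of Operations Research* 23.
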